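\documentclass[conference,letterpaper,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,bbm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{An Exact Alphabet-Size Bound from the Slope \protect\\
       of the Information Bottleneck Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information bottleneck compresses data $X$ into a representation $W$
that retains as much information as possible about a label $Y$. Hirche and
Winter showed that the optimum can be approximated with an alphabet $\cW$
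whose size does not depend on $X$, but grows as a power of the inverse
error. We show that for binary labels no error is necessary. At a rate where
the bottleneck function has slope $1/\beta$, the exact optimum is attained
with $|\cW|\le\lfloor\beta\rfloor+1$, whatever the data. This number is best
possible for every non-integer $\beta$. For $|\cY|\ge3$ we prove that no
exact bound of this kind exists. However, at a fixed slope, error $\epsilon$
can always be achieved with $O(\log^{|\cY|-1}(1/\epsilon))$ symbols, and the
exponent cannot be reduced below $|\cY|-2$.

Both upper bounds extend to measurements on quantum data of arbitrary
dimension. For the exact bound, the extension rests on Stahl's proof of the
Bessis--Moussa--Villani conjecture.
\end{abstract}

\section{Introduction}
\label{sec:intro}
For data $X$ and a label $Y$ with joint distribution $P_{XY}$, the
information bottleneck function~\cite{TPB} is
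\begin{equation}
  I_{XY}(R):=\max_{Y-X-W}\bigl\{I(Y:W)\,:\,I(X:W)\le R\bigr\}.
\end{equation}
We call $I(X:W)$ the \emph{rate} of $W$ and $I(Y:W)$ its \emph{relevance},
and write $I_{XY}(R,N)$ for the maximum restricted to $|\cW|\le N$.
Logarithms are natural, $h$ is the binary entropy, and alphabets are finite
unless stated otherwise.

Two kinds of bound on $|\cW|$ are known. The exact ones depend on the data.
Witsenhausen and Wyner~\cite{WW} showed that $|\cX|+1$ symbols suffice.
This is tight for $|\cX|\ge3$~\cite{BAC}, while two symbols suffice for
binary $X$~\cite{TC}. For binary $Y$, one may replace $|\cX|$ by the number
of distinct likelihood ratios~\cite{TH,TC}, which for a generic source is
again $|\cX|$. Such bounds say little when the data space is huge and there
are few labels.

Bounds of the second kind do not depend on the data, but are approximate.
Hirche and Winter~\cite{HW} merge symbols with nearby label posteriors, and
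obtain an alphabet of size polynomial in the inverse error $1/\epsilon$.
The merging procedure of Kartowsky and Tal~\cite{KT}, applied to an optimal
$W$, gives $O(\epsilon^{-(|\cY|-1)/2})$ symbols. These numbers diverge as
$\epsilon\to0$. They leave open whether a small label set makes the optimal
representation itself simple.

We answer this question in terms of the usual trade-off parameter. The
function $I_{XY}$ is concave and non-decreasing, with $0\le I_{XY}(R)\le R$.
For $R>0$ let
\begin{equation}
  \beta(R):=1/I_{XY}'(R)\ \ge 1,
\end{equation}
where the derivative is taken from the left. This number is finite as long
as the function has not reached its maximum. Our results are the following.
\begin{enumerate}
\item For binary $Y$, the optimum is attained with
  $\lfloor\beta(R)\rfloor+1$ symbols (Theorem~\ref{thm:binary}). So an
  $N$-th symbol is of no use until the slope has fallen to $1/(N-1)$.
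  Each of these thresholds is sharp (Proposition~\ref{prop:sharp}).
\item For $|\cY|\ge3$, no function of $|\cY|$ and $\beta(R)$ bounds the
  optimal alphabet. Even at bounded $\beta(R)$, error $\epsilon$ can require
  $(\log\frac1\epsilon)^{|\cY|-2-o(1)}$ symbols (Theorem~\ref{thm:lower}).
\item For every $\cY$, error $\epsilon$ is achieved with
  $O(\beta(R)\log\frac{|\cY|}{\epsilon})^{|\cY|-1}$ symbols
  (Theorem~\ref{thm:upper}). At a fixed slope, this improves the dependence
  on $\epsilon$ in~\cite{HW,KT} exponentially.
\end{enumerate}

Our methods have several precedents. Bounding the support of an optimizer by
the zeros of a dual function is familiar from mixture
likelihoods~\cite{Lindsay,PW} and from amplitude-constrained
channels~\cite{DYPS}. Eliminating monomials by Rolle's theorem is standard
for sparse polynomials~\cite{LRW}. That technique gives bounds that grow
with the number of monomials, which here would be $|\cX|$;
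Lemma~\ref{lem:zeros} removes this dependence. The third result uses moment
matching, as in~\cite{GV}. The last step of the second compares ranks of
moment matrices, as in~\cite{MWY}.

In the final section the data are a quantum system and $W$ is the outcome of
a measurement. For this setting, \cite{HW} gives the bound
$|\cW|\le|\cY|^4|\cX|^2+1$. We show that the first and third results hold
there too, with no dependence on the dimension of $X$.

\section{Counting contact points}
\label{sec:contact}
The symbols of an optimal $W$ will turn out to be points at which a positive
mixture of powers of $t$ touches $(1+t)^\beta$ from below. In this section
we count such points. We use the three coordinates
\[
  s\in\RR,\qquad t=e^s,\qquad u=t/(1+t),
\]
write $\partial=\mathrm{d}/\mathrm{d}s$, and count zeros with multiplicity.

By Rolle's theorem, passing from $F$ to
$(\partial-z)F=e^{zs}\partial(e^{-zs}F)$ lowers the number of real zeros by
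at most one. It follows that, for distinct real $z_i$, the functions
$s^le^{z_is}$ with $0\le l<m_i$ form a Chebyshev system: a non-trivial
linear combination has fewer than $\sum_im_i$ real zeros. We will use the
following classical quadrature theorem~\cite[Ch.~II, \S\S2--3]{KS}.
\emph{Given a Chebyshev system of $2n$ continuous functions on a compact
interval, and a finite positive measure on that interval, there is a positive
measure on the interval with at most $n$ atoms and the same $2n$ integrals.}

We also need an identity. For real $\gamma$ and $z$,
\[
 (\partial-z)\bigl[(1+t)^\gamma u^j\bigr]
 =(1+t)^\gamma\bigl[(\gamma-j)u^{j+1}+(j-z)u^j\bigr].
\]
By induction,
\begin{equation}\label{eq:P}
  \prod_{j=1}^n(\partial-z_j)\,(1+t)^\gamma=(1+t)^\gamma P(u),
\end{equation}
where $P$ is a polynomial of degree at most $n$. Its coefficient of $u^n$ is
$\gamma(\gamma-1)\cdots(\gamma-n+1)$, and
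\begin{equation}\label{eq:P01}
  P(0)=\prod_{j=1}^n(-z_j),\qquad P(1)=\prod_{j=1}^n(\gamma-z_j).
\end{equation}

\begin{lemma}\label{lem:zeros}
Let $\gamma>-1$, let $\nu$ be a finite positive measure on $[-1,\gamma]$,
and put
\[
  F(t)=(1+t)^\gamma-\int t^z\dd\nu(z).
\]
Then $F$ has at most $2\lceil\gamma\rceil+1$ zeros in $(0,\infty)$, unless
$\gamma$ is an integer and $F\equiv0$.
\end{lemma}
\begin{IEEEproof}
Put $n=\lceil\gamma\rceil+1$, and suppose that $F$ vanishes to order at
least $m_i$ at distinct points $e^{s_i}$, where $\sum_im_i=2n$.

First let $\gamma$ be a non-integer. Apply the quadrature theorem to the
functions $z\mapsto z^le^{s_iz}$, $0\le l<m_i$. It gives nodes
$z_1,\ldots,z_n\le\gamma$ and weights $c_j\ge0$ such that
\[
  (1+t)^\gamma-\sum_{j=1}^nc_jt^{z_j}
\]
has the same $2n$ zeros. The operator $\prod_j(\partial-z_j)$ annihilates
the sum and leaves at least $n$ zeros. So the polynomial $P$
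in~\eqref{eq:P} has $n$ roots in $(0,1)$. In its leading coefficient
$\gamma(\gamma-1)\cdots(\gamma-\lceil\gamma\rceil)$, the last factor is
negative and the others are positive. Hence $P(1)<0$, which
contradicts~\eqref{eq:P01}.

Now let $\gamma\ge0$ be an integer, and put
$q(z)=(\gamma-z)\prod_{j=0}^{\gamma-1}(z-j)^2$. This polynomial has degree
$2n-1$, and $q(\partial)$ annihilates $(1+t)^\gamma$. Therefore
$q(\partial)F=-\int q(z)t^z\dd\nu(z)$ has a zero. Since $q\ge0$ on
$[-1,\gamma]$, the measure $\nu$ is carried by $\{0,\ldots,\gamma\}$. Then
$F$ is a polynomial of degree at most $\gamma$ with $2n>\gamma$ zeros, so
$F\equiv0$.
\end{IEEEproof}

\medskip
An optimal representation may contain symbols that determine the label with
certainty. We therefore have to include the endpoints $u=0$ and $u=1$ in the
count. Throughout, $0^0=1$.

\begin{lemma}\label{lem:contact}
Let $\beta\ge1$, and let $\mu$ be a finite positive measure on $[0,\beta]$
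such that
\begin{equation}\label{eq:G}
  G(u):=\int u^z(1-u)^{\beta-z}\dd\mu(z)\le1\quad\forall u\in[0,1].
\end{equation}
Then $G(u)=1$ holds at no more than $\lceil\beta\rceil$ points, unless
$\beta$ is an integer and $\mu=\sum_j\binom{\beta}{j}\delta_j$, in which
case $G\equiv1$.
\end{lemma}
\begin{IEEEproof}
Suppose that $G=1$ at $n$ points of $(0,1)$ and at exactly $k\in\{0,1,2\}$
endpoints. The function
\[
  F_0(t)=(1+t)^\beta\bigl(1-G(u)\bigr)=(1+t)^\beta-\int t^z\dd\mu(z)
\]
is non-negative, so it has at least $2n$ zeros in $(0,\infty)$. Note that
$G(0)=\mu(\{0\})$ and $G(1)=\mu(\{\beta\})$. If $\beta=1$ and $k=2$,
then~\eqref{eq:G} forces $\mu=\delta_0+\delta_1$. So assume $\beta-k>-1$.
We show that each endpoint lets us lower the exponent by one without losing
a zero.

If $G(1)<1$, put $F_1=F_0$. If $G(1)=1$, then $F_0\ge0$ and
$(1+t)^\beta-t^\beta=O(t^{\beta-1})$ imply that $\mu$ has no mass in
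$(\beta-1,\beta)$. In this case put
\begin{align*}
  F_1(t)&=-\frac{t^{\beta+1}}{\beta}\bigl(t^{-\beta}F_0(t)\bigr)'\\
        &=(1+t)^{\beta-1}-\int\Bigl(1-\frac z\beta\Bigr)t^z\dd\mu(z).
\end{align*}
Since $t^{-\beta}F_0(t)\to0$ at infinity, Rolle's theorem shows that $F_1$
has at least $2n$ zeros. In both cases
$F_1=(1+t)^{\beta_1}-\int t^z\dd\mu_1$ with $\mu_1\ge0$ carried by
$[0,\beta_1]$, and $F_1(0)=1-G(0)$.

If $G(0)<1$, put $F_2=F_1$. If $G(0)=1$, then $\beta_1>0$, and we put
\[
  F_2(t)=\frac{F_1'(t)}{\beta_1}
        =(1+t)^{\beta_1-1}-\int\frac z{\beta_1}\,t^{z-1}\dd\mu_1(z).
\]
As $F_1(0)=0$, this function also has at least $2n$ zeros.

Lemma~\ref{lem:zeros} applies to $F_2$ with $\gamma=\beta-k$. It gives
$n\le\lceil\beta\rceil-k$, unless $\beta$ is an integer and $F_2\equiv0$.
In that event, the boundary values used above give $F_1\equiv0$ and
$F_0\equiv0$. Uniqueness of the Laplace transform then identifies $\mu$.
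\end{IEEEproof}

\section{Application to the information \protect\\ bottleneck function}
\label{sec:IB}
We write distributions as diagonal density matrices, so that the next
argument can be reused in Section~\ref{sec:cq}. Let $\rho=P_X$, which we may
take to have full support, and let $T$ be the channel $P_{Y|X}$, with
adjoint $T^*$. A representation $W$ is the same as an ensemble
$\{p_w,\tau_w\}$ of posteriors on $X$, with $p_w>0$ and
$\sum_wp_w\tau_w=\rho$. Its label posteriors are $\sigma_w=T\tau_w$. Its rate
and relevance are, respectively,
\begin{equation}\label{eq:ens}
  H(\rho)-\sum_wp_wH(\tau_w),\quad H(T\rho)-\sum_wp_wH(\sigma_w).
\end{equation}
The following lemma combines the envelope argument of~\cite{WW} with the
self-consistent equations of~\cite{TPB}.

\begin{lemma}\label{lem:dual}
Let $\beta=\beta(R)<\infty$, and let $\{p_w,\tau_w\}$ be optimal at rate
$R$. There is a Hermitian matrix $L$ such that
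\[
  \tau[\sigma]:=\exp\bigl(L+\beta\,T^*(\log\sigma)\bigr),
\]
defined for states $\sigma>0$ on $Y$, has the following properties.
\begin{enumerate}
\item[(a)] $\tr\tau[\sigma]\le1$.
\item[(b)] If $D(\sigma_w\|\sigma)\to0$, then $\tau[\sigma]\to\tau_w$. In
  particular, $\tau_w=\tau[\sigma_w]$ if $\sigma_w>0$.
\item[(c)] If $\tau=\tau[\sigma]$ has trace one, then $T\tau=\sigma$ and
  $H(\tau)=\beta H(\sigma)-\tr L\tau$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Concavity gives $I_{XY}(r)\le I_{XY}(R)+(r-R)/\beta$ for all $r\ge0$. So the
ensemble maximizes $\beta$ times the relevance minus the rate. Equivalently,
it maximizes the average of $\Psi(\tau):=H(\tau)-\beta H(T\tau)$ among all
ensembles for $\rho$. Since $\rho$ is an interior point, the upper concave
envelope of $\Psi$ has a supporting affine function $\tau\mapsto-\tr L\tau$
at $\rho$. Hence
\[
  \Delta(\tau):=-\Psi(\tau)-\tr L\tau\ge0
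\]
for all states $\tau$, with equality at every $\tau_w$. Expanding the
relative entropies gives
\begin{equation}\label{eq:dual}
  D(\tau\|\tau[\sigma])=\Delta(\tau)+\beta D(T\tau\|\sigma).
\end{equation}
Let $Z=\tr\tau[\sigma]$. For $\tau=\tau[\sigma]/Z$, the left side
of~\eqref{eq:dual} is $-\log Z$, and both terms on the right are
non-negative. This proves (a) and (c). For $\tau=\tau_w$ we obtain
\[
  D(\tau_w\|\tau[\sigma]/Z)-\log Z=\beta D(\sigma_w\|\sigma).
\]
Both terms on the left are non-negative, so (b) follows from Pinsker's
inequality.
\end{IEEEproof}

\medskip
We can now prove the exact bound.

\begin{theorem}\label{thm:binary}
Let $|\cY|=2$ and $\beta=\beta(R)<\infty$. Then
\[
  I_{XY}(R)=I_{XY}\bigl(R,\lfloor\beta\rfloor+1\bigr).
\]
If $\beta$ is not an integer, then \emph{every} optimal representation has
at most $\lfloor\beta\rfloor+1$ distinct posteriors $\tau_w$.
\end{theorem}
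\begin{IEEEproof}
Take an optimal ensemble and write $\sigma_w=(1-u_w,u_w)$. Let $E$ be the
diagonal matrix with entries $E_x=P_{Y|X}(1|x)$. For $\sigma=(1-u,u)$, the
matrix $\tau[\sigma]$ of Lemma~\ref{lem:dual} is
\begin{equation}\label{eq:tauu}
  \tau(u)=(1-u)^\beta\exp(L+s\beta E),\qquad s=\log\frac u{1-u}.
\end{equation}
So $G(u)=\tr\tau(u)$ has the form~\eqref{eq:G}, with
$\mu=\sum_xe^{L_x}\delta_{\beta E_x}$. By Lemma~\ref{lem:dual}, $G\le1$ and
$\tau_w=\lim_{u\to u_w}\tau(u)$. Thus $G(u_w)=1$, and $u_w$ determines
$\tau_w$. Outside the exceptional case of Lemma~\ref{lem:contact}, there are
therefore at most $\lceil\beta\rceil$ distinct posteriors. Merging symbols
with equal posteriors changes neither the rate nor the relevance.

In the exceptional case, $\beta$ and all $\beta E_x$ are integers. Then
$\tau(u)$ is a polynomial in $u$ of degree at most $\beta$, and it has trace
one on all of $[0,1]$. The curve
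$u\mapsto(u,\ldots,u^\beta,h(u))$ is a compact connected subset of
$\RR^{\beta+1}$. By the Fenchel--Eggleston form of Carath\'eodory's
theorem~\cite{Egg}, every point of its convex hull is a mixture of $\beta+1$
points of the curve. So there is a distribution on $\beta+1$ values of $u$
with the same first $\beta$ moments, and the same mean of $h$, as
$\{p_w,u_w\}$. The corresponding states $\tau(u)$ average to $\rho$. By
Lemma~\ref{lem:dual}(c), which extends to the endpoints by continuity, they
have the same rate and relevance as the original ensemble.
\end{IEEEproof}

\medskip
In particular, a single bit is an exactly optimal representation wherever
the slope exceeds $1/2$. The slope can also be replaced by the amount of
relevant information that is given up.

\begin{corollary}\label{cor:gap}
Let $|\cY|=2$, $R>0$ and $\Gamma:=\max_rI_{XY}(r)-I_{XY}(R)>0$. Then
$I_{XY}(R)$ is attained with
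\[
  |\cW|\le1+\frac2\Gamma\log\Bigl\lceil\frac2\Gamma\Bigr\rceil .
\]
\end{corollary}
\begin{IEEEproof}
Divide $[0,1]$ into $n=\lceil2/\Gamma\rceil$ equal intervals. Take a $W$ of
maximal relevance, and let $W'$ be the interval containing $u_W$. Given
$W'$, the label can be generated without looking at $W$, except on an
independent event of probability $1/n$. Hence
$I(Y:W|W')\le(\log2)/n\le\Gamma/2$. It follows that
$I_{XY}(\log n)\ge I_{XY}(R)+\Gamma/2$. Concavity gives
$\beta(R)\le(2/\Gamma)\log n$, and Theorem~\ref{thm:binary} applies.
\end{IEEEproof}

\medskip
To pass to continuous data we use the recovery argument of~\cite{HW}, in the
following form. Let $X'$ be a finite-valued function of $X$, such that
$P_{Y|X}$ varies by at most $\theta$ on each cell. Given $W$, draw
$\widetilde W$ from $X'$ according to $P_{W|X'}$. Then $\widetilde W$ has the
same distribution as $W$, and $P_{Y|\widetilde W=w}=\EE[P_{Y|X'}\,|\,W=w]$.
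Therefore
\begin{equation}\label{eq:recovery}
\begin{gathered}
  I(X':\widetilde W)\le I(X:W),\\
  \|P_{Y|\widetilde W=w}-P_{Y|W=w}\|_1\le\theta .
\end{gathered}
\end{equation}
So $I_{X'Y}\le I_{XY}$, and $I_{X'Y}\to I_{XY}$ uniformly as $\theta\to0$.

\begin{corollary}\label{cor:cont}
Let $|\cY|=2$, and let $X$ and $W$ take values in arbitrary standard Borel
spaces. If $\beta(R)<\infty$, then the supremum defining $I_{XY}(R)$ is
attained with $\lfloor\beta(R)\rfloor+1$ symbols.
\end{corollary}
\begin{IEEEproof}
Put $N=\lfloor\beta(R)\rfloor+1$ and fix $0<r<R$. The chord of $I_{XY}$ over
$[r,R]$ has slope greater than $1/N$. For small $\theta$, so does that of
$I_{X'Y}$. Theorem~\ref{thm:binary} at the rate $r$ then gives
$I_{X'Y}(r)=I_{X'Y}(r,N)\le I_{XY}(R,N)$. Let $\theta\to0$ and then
$r\to R$. The supremum over channels with $N$ outputs is attained, because
these channels form a weakly compact subset of $L^2(P_X)^N$, on which the
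relevance is continuous and the rate is lower semicontinuous.
\end{IEEEproof}

\medskip
For instance, when a bit is observed in Gaussian noise, a finite alphabet is
optimal at every rate at which the slope is positive.

\subsection{Examples with two labels}
To test the bound we reverse Lemma~\ref{lem:dual}, and build a source from a
measure $\mu$. For any finite $\cY$, let
$S=\{z\in\RR_{\ge0}^{\cY}:\sum_yz_y=\beta\}$, and write
$f^z=\prod_yf_y^{z_y}$ for a distribution $f$ on $\cY$. Let $\mu$ be a finite
positive measure on $S$ with
\begin{equation}\label{eq:Gk}
  G(f):=\int f^z\dd\mu(z)\le1\quad\text{for all }f.
\end{equation}
Let $\nu$ be a probability measure on a compact set of strictly positive
distributions $f$ with $G(f)=1$. Define a Markov chain $W-X-Y$ by
\begin{equation}\label{eq:source}
\begin{gathered}
  W\sim\nu,\qquad P_{X|W=f}(\mathrm dz)=f^z\dd\mu(z),\\
  P_{Y|X=z}=z/\beta .
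\end{gathered}
\end{equation}
Then $X$ has density $g(z)=\int f^z\dd\nu(f)$ with respect to $\mu$. For any
representation $W'$, put
\[
  C(W'):=I(X:W')+\beta H(Y|W').
\]
If a minimizer of $C$ has rate $R>0$, then it is optimal at that rate, and
$\beta(R)\le\beta$.

\begin{lemma}\label{lem:converse}
For the source~\eqref{eq:source}, let $W'$ be a finite-valued representation
with probabilities $\pi_i$ and label posteriors $f_i$. Put
$g'(z)=\sum_i\pi_if_i^z$. Then
\begin{multline*}
  C(W')-C(W)\\
  \ge\int\bigl(\sqrt g-\sqrt{g'}\bigr)^2\dd\mu
      +\sum_i\pi_i\bigl(1-G(f_i)\bigr).
\end{multline*}
\end{lemma}
\begin{IEEEproof}
The Lagrange condition at an interior maximum $f$ of $G$ reads
$\int z\,f^z\dd\mu=\beta f$. Hence $P_{Y|W=f}=f$. Since
$\beta\,\EE[\log f_Y\,|\,X=z]=\log f^z$ for every $f$, we get
$C(W)=-\EE\log g(X)$. By the same identity and the log-sum inequality,
\[
  C(W')=\EE\sum_iP(i|X)\log\frac{P(i|X)}{\pi_if_i^X}\ge-\EE\log g'(X).
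\]
Finally, $g\log(g/g')\ge2(g-\sqrt{gg'})=(\sqrt g-\sqrt{g'})^2+g-g'$.
Integrating against $\mu$ gives the claim.
\end{IEEEproof}

\begin{proposition}\label{prop:sharp}
For every integer $N\ge2$ and every $\beta_0>N-1$, there are a source with
$|\cY|=2$ and a rate $R$ such that $\beta(R)\le\beta_0$ and
$I_{XY}(R,N-1)<I_{XY}(R)$.
\end{proposition}
\begin{IEEEproof}
Put $k=N-1$ and fix distinct reals $s_1,\ldots,s_N$. We look for a function
\[
  F(s)=(1+e^s)^\beta-\sum_{j=0}^kc_je^{z_js}
\]
with $F(s_i)=F'(s_i)=0$ for all $i$. At $\beta=k$, the choice
$c_j=\binom kj$, $z_j=j$ is a solution. The Jacobian with respect to the $2N$
unknowns is invertible there, because a non-trivial combination of the
functions $e^{js}$ and $se^{js}$ has fewer than $2N$ zeros. The implicit
function theorem gives a solution for some $k<\beta<\min\{k+1,\beta_0\}$,
with $c_j>0$ and $|z_j-j|<1/2$.

Let $P$ be the polynomial~\eqref{eq:P} for $\gamma=\beta$ and the nodes
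$z_0,\ldots,z_k$. It has degree $N$ and a positive leading coefficient. By
Rolle's theorem it has $N$ roots in $(0,1)$, and $F$ has no zeros beyond the
prescribed $2N$. Now~\eqref{eq:P01} gives $\prod_jz_j>0$ and
$\prod_j(\beta-z_j)>0$, so that $0<z_0<\cdots<z_k<\beta$. Thus $F$ is
positive for large $s$. As all its zeros are double, $F\ge0$.

Consequently, $\mu=\sum_jc_j\delta_{z_j}$ satisfies~\eqref{eq:G}, with
equality exactly at the $N$ points $u_i$ corresponding to the $s_i$. Let
$\nu$ be uniform on these points, take the source~\eqref{eq:source}, and put
$R=I(X:W)$. By Lemma~\ref{lem:converse}, $W$ minimizes $C$. Moreover, any
$W'$ that is optimal at rate $R$ has all its label posteriors among the
$u_i$, and satisfies $g'(z_j)=g(z_j)$ for all $j$. The matrix
$(e^{z_js_i})$ is invertible, so $W'$ must use all $N$ posteriors.
\end{IEEEproof}

\subsection{Examples with three or more labels}
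With more labels, equality in~\eqref{eq:Gk} can hold on a hypersurface,
even for a measure $\mu$ with a continuous part. This rules out an exact
bound.

\begin{theorem}\label{thm:lower}
For every $k\ge3$ there is a constant $C_k$ with the following property. For
every $N\ge2$ there are a source with finite $\cX$ and $|\cY|=k$, and a rate
$R$ with $\beta(R)\le4(k-1)^2$, such that
\[
  I_{XY}(R)-I_{XY}(R,N)\ge\exp\bigl(-C_kN^{1/(k-2)}\log N\bigr).
\]
\end{theorem}
\begin{IEEEproof}
\emph{The source.}
Put $m=k-1$, $a=2m$, $\beta=2am$ and $\cY=\{0,\ldots,m\}$. We use
$(z_1,\ldots,z_m)$ as coordinates on $S$. With $s_j=\log(f_j/f_0)$ we have
$f^z=f_0^\beta e^{s\cdot z}$. Let $A$ be counting measure on
$\{0,\ldots,a\}^m$, and let $B$ be Lebesgue measure on $[0,a]^m$. Let $M$
give each integer point of $S$ its multinomial coefficient. Define
\[
  \mu=M-\lambda\,(A-cB)*(A-cB),
\]
where $c=7/4$ and $\lambda=(a+1)^{-m}$.

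This measure is positive. Indeed, $A*A$ is carried by integer points of $S$
and its atoms are at most $1/\lambda$, so $\lambda A*A\le M$. In one
dimension, the densities of $A*B$ and $B*B$ on $[0,a]$ are
$\lfloor z\rfloor+1$ and $z$, and both are symmetric about $a$. Taking
products, we find that $A*B$ dominates both $B*B$ and Lebesgue measure on
$[0,2a]^m$. Hence
\begin{equation}\label{eq:leb}
  \mathrm d\mu\ge\lambda c(2-c)\dd z\quad\text{on }[0,2a]^m .
\end{equation}

Write $\widehat A(s)=\int e^{s\cdot z}\dd A(z)$, and define $\widehat B$ in
the same way. For $f>0$, the multinomial theorem gives
\[
  G(f)=1-\lambda f_0^\beta\bigl(\widehat A(s)-c\widehat B(s)\bigr)^2 .
\]
By continuity, \eqref{eq:Gk} holds for all $f$. There is equality when
\begin{equation}\label{eq:surface}
  \prod_{j=1}^mr(s_j)=\frac47,\qquad
  r(s):=\frac{\int_0^ae^{sz}\dd z}{\sum_{i=0}^ae^{si}} .
\end{equation}
We have $r(0)^m=(1+1/a)^{-m}>e^{-1/2}>4/7$, and $r(s)\le\min\{1,1/s\}$ for
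$s>0$. So there is $b\in(0,1]$ such that, for all
$s_1,\ldots,s_{m-1}\in[0,b]$, equation~\eqref{eq:surface} has a solution
$s_m\in(0,2)$. Take the smallest solution, which is a measurable choice. Let
$\nu$ be the law of $f$ when $(s_1,\ldots,s_{m-1})$ is uniform on
$[0,b]^{m-1}$, and consider the source~\eqref{eq:source}.

\emph{The loss with $N$ symbols.}
Put $n=\lceil N^{1/(m-1)}\rceil\ge2$ and $\ell=1/(2n)$. For $z\in(0,1)^m$,
consider the matrices
\[
  K_{ij}=g\bigl(z+\ell(i+j)\bigr),\qquad K'_{ij}=g'\bigl(z+\ell(i+j)\bigr),
\]
indexed by $i,j\in\{0,\ldots,n\}^{m-1}\times\{0\}$. Here $g'$ comes from a
representation $W'$ with at most $N$ symbols. In the interior of $S$, each
term of $g'$ is an exponential or zero. So $K'$ has rank at most
$N<(n+1)^{m-1}$, and is singular.

To bound the eigenvalues of $K$, let $p$ be a real polynomial of degree at
most $n$, with coefficient vector $v$. For $0\le s_0\le b/(n+1)$, the
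$n+1$ points $t_j=\exp\bigl(\ell(s_0+\frac{jb}{n+1})\bigr)$, $0\le j\le n$,
lie in $[1,2]$ and are at least $\omega=\ell b/(n+1)$ apart. Lagrange
interpolation gives $\|v\|_2\le(3/\omega)^n\sum_j|p(t_j)|$. Squaring and
averaging over $s_0$, we get
\[
  \frac1b\int_0^bp(e^{\ell s})^2\dd s\ge\alpha\|v\|_2^2,\qquad
  \alpha:=\frac{(\omega/3)^{2n}}{(n+1)^2}.
\]
On the support of $\nu$ we have $f^z\ge c_1:=(1+me^2)^{-\beta}$. The least
eigenvalue of a positive matrix is multiplicative under tensor products, so
\[
  v^{\mathsf T}Kv=\int f^z\Bigl(\sum_iv_ie^{\ell s\cdot i}\Bigr)^2\dd\nu
  \ge c_1\alpha^{m-1}\|v\|_2^2 .
\]
Taking $v$ in the kernel of $K'$ shows that $K-K'$ has Frobenius norm at
least $c_1\alpha^{m-1}$. We square this and integrate over $z$, to obtain
\[
  \int_{[0,2]^m}(g-g')^2\dd z\ge c_1^2\Bigl(\frac{\alpha}{n+1}\Bigr)^{2(m-1)}.
\]
Since $g,g'\le1$, we have $(\sqrt g-\sqrt{g'})^2\ge(g-g')^2/4$.
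Lemma~\ref{lem:converse} and~\eqref{eq:leb} now give
\begin{equation}\label{eq:excess}
  C(W')\ge C(W)+\epsilon_0,\qquad\epsilon_0=n^{-C_k'n},
\end{equation}
where $C_k'$ depends only on $k$.

\emph{Finite data.}
By~\eqref{eq:recovery}, there is a finite quantization $X'$ of $X$ for which
the minimum of $C$ is at most $C(W)+\epsilon_0/2$. Let $R$ be the rate of a
minimizer. A representation of $X'$ is also one of $X$, with the same value
of $C$, so~\eqref{eq:excess} still applies. In particular $R>0$, and hence
$\beta(R)\le\beta$. Comparing the values of $C$ gives
$I_{X'Y}(R)-I_{X'Y}(R,N)\ge\epsilon_0/(2\beta)$.
\end{IEEEproof}

\medskip
Thus an alphabet that guarantees error $\epsilon$ for all these sources must
have size of order at least
$(\log\frac1\epsilon/\log\log\frac1\epsilon)^{k-2}$. We prove a nearly
matching upper bound in the next section, directly for quantum sources.

\section{Classical-quantum setting}
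\label{sec:cq}
Now let $\rho_{XY}$ be a finite-dimensional quantum state, and let $W$ be the
outcome of a measurement $\{M_w\}$ on $X$. Following~\cite{GS,DHW,HW}, the
relevance is $I(Y:W)$ and the rate is $I(A:W)$, where $A$ purifies
$\rho=\rho_X$. We keep the notation $I_{XY}(R)$, $I_{XY}(R,N)$ and
$\beta(R)$. Throughout, $W$ is classical.

Restrict $X$ to the support of $\rho$. The formula
$p_w\tau_w=\rho^{1/2}M_w\rho^{1/2}$ identifies measurements with ensembles
for $\rho$. The conditional states of $A$ are the transposes of the $\tau_w$.
Those of $Y$ are $T\tau_w$, where
\[
  T\tau=\tr_X\bigl[(\rho^{-1/2}\tau\rho^{-1/2}\otimes\one)\rho_{XY}\bigr]
\]
is a positive, trace-preserving map. So~\eqref{eq:ens} remains valid.
Lemma~\ref{lem:dual} also holds, since its proof did not use commutativity.
If $X$ is classical, replacing each $\tau_w$ by its diagonal preserves the
relevance and does not increase the rate. The present definitions therefore
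extend the earlier ones.

For a classical binary label, \eqref{eq:tauu} holds with
$E=T^*(|1\rangle\langle1|)$, and $0\le E\le\one$. But $L$ and $E$ need not
commute, and it is no longer evident that $\tr\tau(u)$ is a \emph{positive}
mixture as in~\eqref{eq:G}. This is exactly what Bessis, Moussa and Villani
conjectured~\cite{BMV}, and what Stahl proved in the following
form~\cite[Theorems 1 and 2]{Stahl}.

\emph{Let $L$ be Hermitian and $B\ge0$. Choose an orthonormal eigenbasis of
$B$, with eigenvalues $b_j$, in which the compression of $L$ to each
eigenspace is diagonal. Then
\begin{equation}\label{eq:BMV}
  \tr\exp(L+sB)=\int e^{sz}\dd\mu(z)
\end{equation}
for a positive measure $\mu$ on $[\min_jb_j,\max_jb_j]$. This measure is the
sum of $\sum_je^{L_{jj}}\delta_{b_j}$ and an absolutely continuous part.}

The identity is usually stated for $s\le0$. Both sides are entire functions,
so it holds for all $s$.

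\begin{theorem}\label{thm:quantum}
Theorem~\ref{thm:binary} and Corollary~\ref{cor:gap} hold for quantum $X$ of
any finite dimension, a classical binary label $Y$, and classical $W$.
\end{theorem}
\begin{IEEEproof}
The proof of Theorem~\ref{thm:binary} used the classical nature of $X$ in two
places. First, $\tr\tau(u)$ had to be of the form~\eqref{eq:G}. This follows
from~\eqref{eq:tauu} and~\eqref{eq:BMV}, with $B=\beta E$.

Second, in the exceptional case of Lemma~\ref{lem:contact}, $\tau(u)$ had to
be a polynomial of degree at most $\beta$. In that case $\mu$ is carried by
the integers. So all $b_j$ are integers, and the absolutely continuous part
vanishes. Setting $s=0$ gives $\tr e^L=\sum_je^{L_{jj}}$. By Jensen's
inequality, $(e^L)_{jj}\ge e^{L_{jj}}$, with equality only if the $j$-th
basis vector is an eigenvector of $L$. Hence $L$ is diagonal, and $\tau(u)$
is diagonal with entries $e^{L_{jj}}u^{b_j}(1-u)^{\beta-b_j}$, as required.

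The proof of Corollary~\ref{cor:gap} is unchanged.
\end{IEEEproof}

\medskip
For general labels, classical or quantum, we use a different consequence of
Lemma~\ref{lem:dual}: the optimal posteriors lie in an exponential family
with few parameters. Let $d$ be the rank of $T$. Then $d\le|\cY|$ for a
classical label, and $d\le|\cY|^2$ for a quantum label of dimension $|\cY|$.

\begin{theorem}\label{thm:upper}
Let $X$ and $Y$ be classical or quantum, with $|\cY|\ge2$. Let
$\beta=\beta(R)<\infty$ and $0<\epsilon\le1$. Then
\[
  I_{XY}(R,N)\le I_{XY}(R)\le I_{XY}(R,N)+\epsilon
\]
for
\[
  N=\binom{J+d-1}{d-1}+d+3,\quad
  J=\Bigl\lceil32\beta\log\frac{12|\cY|}{\epsilon}\Bigr\rceil .
\]
\end{theorem}
\begin{IEEEproof}
Only the second inequality needs proof. We will use the elementary bound
$h(p)\le2\sqrt{p(1-p)}$.

\emph{Smoothing the label.}
With probability $\delta=\epsilon^2/(144|\cY|)$, replace $Y$ by the maximally
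mixed state. Call the resulting map $T_\delta$ and the resulting bottleneck
function $I_\delta$. This does not increase the relevance of any $W$, and it
lowers it by at most
\[
  \eta:=\delta\log|\cY|+h(\delta)\le\epsilon/4 .
\]
Let $r$ maximize $I_\delta(r)-r/(2\beta)$ on $[0,R]$. Then
\[
  I_{XY}(R)-\eta-\frac{R-r}{2\beta}\le I_\delta(r)
  \le I_{XY}(R)-\frac{R-r}{\beta}.
\]
Hence $(R-r)/(2\beta)\le\eta$, and so $I_\delta(r)\ge I_{XY}(R)-2\eta$. If
$r=0$, a constant $W$ proves the claim. Otherwise, the left derivative of
$I_\delta$ at $r$ is at least $1/(2\beta)$.

Take an optimal ensemble for $I_\delta(r)$. Its label posteriors satisfy
$\sigma_w\ge\delta\one/|\cY|$. By Lemma~\ref{lem:dual},
\begin{gather*}
  \tau_w=\exp(L+K_w),\qquad-\Lambda\one\le K_w\le0,\\
  \Lambda:=2\beta\log\frac{|\cY|}{\delta}=4\beta\log\frac{12|\cY|}{\epsilon}.
\end{gather*}
In particular, $\tr e^L\le e^\Lambda$. The matrices $K_w$ lie in the
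$d$-dimensional real space of Hermitian matrices in the range of $T^*$, which
contains $\one$. Write $K_w=\kappa_w\one+K_w'$, where
$\kappa_w=\tr\rho K_w\in[-\Lambda,0]$. Then $\|K_w'\|_\infty\le\Lambda$, and
the $K_w'$ lie in a subspace of dimension $d-1$.

\emph{Matching moments.}
The Dyson series $\exp(L+K)=\sum_j\Phi_j(K)$ has the terms
\[
  \Phi_j(K)=\int e^{t_0L}Ke^{t_1L}\cdots Ke^{t_jL}\dd t ,
\]
where the integral is over the simplex $t_i\ge0$, $\sum_it_i=1$, of volume
$1/j!$. H\"older's inequality gives
$\|\Phi_j(K)\|_1\le\|K\|_\infty^j\tr e^L/j!$. Since $J\ge8\Lambda$,
\begin{equation}\label{eq:tail}
  \sum_{j>J}\|\Phi_j(K_w')\|_1
  \le e^{\Lambda-J}\sum_{j\ge0}\frac{(e\Lambda)^j}{j!}\le e^{-4\Lambda}.
\end{equation}

Consider the following functions of $w$:
\begin{itemize}
\item $e^{\kappa_w}$ times each monomial of degree at most $J$ in the $d-1$
  coordinates of $K_w'$;
\item the $d-1$ affine coordinates of $\sigma_w$;
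\item $H(\sigma_w)$ and $D(\tau_w\|\rho)$.
\end{itemize}
By Carath\'eodory's theorem, some distribution $p'$ on at most $N-1$ symbols
gives all of them the same means as $p$. Put $\rho'=\sum_wp_w'\tau_w$. Each
$\Phi_j$ is a polynomial of degree $j$, so~\eqref{eq:tail} implies
$\frac12\|\rho-\rho'\|_1\le e^{-4\Lambda}$. The ensemble $\{p_w',\tau_w\}$
has relevance $I_\delta(r)$ under $T_\delta$. Its rate is
$\sum_wp_w'D(\tau_w\|\rho)-D(\rho'\|\rho)\le r$.

\emph{Restoring the constraints.}
Realize this ensemble by a measurement on the purifying system of $\rho'$.
By Uhlmann's theorem, $\rho$ has a purification within trace distance
$\theta=\sqrt2\,e^{-2\Lambda}$ of that of $\rho'$. Applying the same
measurement to it produces an ensemble for $\rho$, and changes the joint
states of $AW$ and $YW$ by at most $\theta$ in trace distance.

For two states at this distance, the conditional entropy of $W$ given any
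system differs by at most
$2\theta\log|\cW|+(1+\theta)h(\frac\theta{1+\theta})$~\cite{Winter}. Applying
this twice, we see that the rate and the relevance each change by at most
\[
  \zeta:=4\theta\log N+4\sqrt\theta .
\]
We have $\Lambda>12$ and $\log N\le d\log(J+2)\le|\cY|^2\Lambda$. Therefore
$\zeta\le8|\cY|^2e^{-\Lambda}\le\epsilon/4$.

The rate is now at most $R+\zeta$, and so is the relevance. Replace $W$ by an
additional erasure symbol with probability $\zeta/(R+\zeta)$. This brings the
rate down to at most $R$, and costs at most $\zeta$ in relevance. Returning
from $T_\delta$ to $T$ does not lower the relevance. We have used at most $N$
symbols, and the total loss is at most $2\eta+2\zeta\le\epsilon$.
\end{IEEEproof}

\section{Conclusion}
The slope of the information bottleneck function controls the size of the
representations that attain it, independently of the data. For two labels,
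$\lfloor\beta\rfloor+1$ symbols give the exact optimum, whether the data are
discrete, continuous or quantum. For more labels an exact bound is
impossible, but at a fixed slope the error decreases as a stretched
exponential in the number of symbols. For classical labels and
$\beta\ge4(|\cY|-1)^2$, the best exponent of $\log(1/\epsilon)$ in the
alphabet size lies between $|\cY|-2$ and $|\cY|-1$. We have not determined
its value.

All our results concern a classical $W$, and they do not settle the fully
quantum question raised in~\cite{HW}. A quantum $W$ behaves differently.
There is a qubit source whose optimum is not attained in any finite
dimension~\cite{WCDHW}. Also, quantum data cannot in general be compressed to
a bounded dimension while keeping nearly all their information about a
label~\cite{WCDHW}, even a binary classical one~\cite{SZ}. Whether a lower
bound on the slope gives an explicit approximate dimension bound for quantum
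$W$ remains open.

\end{document}
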